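\documentclass[smallextended,envcountsect]{svjour3}
\smartqed
\usepackage{amsmath,amssymb}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Card}{\operatorname{Card}}

\begin{document}

\title{Global Behavior of Two Projection Algorithms Based on Unions of Nonexpansive Maps for Almost All Data}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Global Behavior of Two Projection Algorithms}
\institute{}
\maketitle

\begin{abstract}
A. J. Zaslavski (2023) proved that the iterates of a finite union of paracontractions converge from every starting point, provided that all the pieces have a common fixed point. We determine, for almost all data, the global behavior of two algorithms for which this assumption fails. The first is the relaxation method of Agmon, Motzkin and Schoenberg. We apply it to any system built from linear inequalities in $\R^d$, $d\ge2$, by conjunctions and disjunctions; the system need be neither convex nor consistent. For each constant relaxation parameter in $(0,2)$ and almost all coefficients, every trajectory converges either to a solution or to one of finitely many attracting cycles. For a prescribed sequence of parameters bounded away from $0$ and $2$, the cycles are replaced by finitely many limiting trajectories. The second algorithm is the undamped Douglas--Rachford method for finding an $s$-sparse solution of $m$ linear equations in $d$ unknowns, $1\le s<m<d$. For almost every matrix and right-hand side, every trajectory converges to one of finitely many attracting cycles. This covers noisy measurements, but not exact ones.
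\end{abstract}

\section{Introduction}

Many algorithms choose at each step one map from a finite list, by a rule which depends on the current point. Bauschke and Noll \cite{bn} used this structure to prove local convergence of the Douglas--Rachford algorithm for finite unions of convex sets. Tam \cite{tam} and Dao and Tam \cite{dt} developed it into a local theory for unions of paracontracting and of averaged operators. Zaslavski \cite{z} obtained convergence from every starting point, also for Krasnosel'ski--Mann iterations, when all the maps in the list have a common fixed point; see also \cite{ekn} and \cite[Corollary 4.3]{dt}. In a nonconvex feasibility problem this assumption rarely holds, since a solution has to lie in only one piece of each union. Without it the iterates may cycle, and these theorems do not say what else can happen.

In this paper we show, for two classical algorithms and almost all data, that nothing else happens. The results hold for all starting points and all ways of breaking ties simultaneously.

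The first algorithm is the relaxation method \cite{ag,ms}, which projects onto the most violated constraint. It converges for consistent systems of linear inequalities. For inconsistent systems, boundedness of the iterates is known \cite{adw,ah,me}, as are estimates of their distance from a least squares solution in the case of equations \cite{hn}. Convergence to a cycle is classical when equations are visited in a fixed cyclic order \cite{ehl}, because a single affine map is then being iterated. We know of no such theorem for the greedy order. We prove one, and we also allow disjunctions of constraints and varying relaxation parameters (Theorems \ref{t:var} and \ref{t:const}).

The second algorithm is the Douglas--Rachford method for sparse affine feasibility. Hesse, Luke and Neumann \cite{hln} proved its local convergence for exact measurements and asked about its global behavior. Li and Pong \cite{lp} studied a damped version. We describe all trajectories of the undamped method for almost every matrix and right-hand side, with no restricted isometry condition (Theorem \ref{t:dr}).

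The closest earlier results concern piecewise contractions. Typical asymptotic periodicity was proved by Bruin and Deane \cite{bd} for planar affine families, by Nogueira, Pires and Rosales \cite{npr} on the interval, and by Jain and Liverani \cite{jl}, in the topological sense, for piecewise injective maps. Gaiv\~ao and Pires \cite{gp} gave criteria for locally bi-Lipschitz families and applied them to generic polyhedral partitions. Chazelle \cite{ch} treated stochastic matrices with randomly shifted switching hyperplanes. From this literature we take the plan of weighing the number of itineraries against the measure of the parameters for which an itinerary produces a near tie.

Three difficulties arise in our setting. First, no piece is a strict contraction. We obtain contraction along the trajectories which fail to converge; for the relaxation method this uses the bound on the number of long steps which underlies \cite[Theorems 2.1 and 6.1]{z}. Second, the number of itineraries can grow exponentially, even for piecewise affine contractions \cite{kr}. We control it by a counting argument over several time scales. Third, the switching surfaces cannot be moved independently of the maps, so a tie might persist under every perturbation of the data. In dimension one this does occur. We exclude it by analytic continuation to distant data.

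\section{Global behavior of iterates}\label{s:main}

We equip $\R^d$ with the Euclidean norm. We write $B(x,r)$ for a closed ball and $\rho(x,D)$ for the distance from a point to a set. ``Almost every'' refers to Lebesgue measure.

Let $d\ge2$ and $m\ge1$. The \emph{data} of our problem are
$$p=(a_1,b_1,\dots,a_m,b_m)\in\R^{m(d+1)},\qquad a_i\in\R^d\setminus\{0\},\quad b_i\in\R.$$
For $i=1,\dots,m$ put
$$r_i(x)=\frac{\langle a_i,x\rangle-b_i}{\|a_i\|},\qquad r_{-i}=-r_i,\qquad H_i=\{x:\ r_i(x)=0\},$$
and let $T_i=T_{-i}$ be the orthogonal projection onto $H_i$. Set $I=\{\pm1,\dots,\pm m\}$.

Fix an expression $v$ formed from the functions $r_i$, $i\in I$, by finitely many operations $\max$ and $\min$. For given data it defines a $1$-Lipschitz function on $\R^d$. We look for a point of
$$F=\{x\in\R^d:\ v(x)\le0\}.$$
Thus $\max$ stands for ``and'' and $\min$ stands for ``or''. The set of active indices
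$$\phi(x)=\{i\in I:\ r_i(x)=v(x)\}$$
is nonempty, and $\phi(y)\subset\phi(x)$ for all $y$ near $x$.

Let $\kappa\in(0,1]$ and $\{\lambda_t\}_{t=0}^\infty\subset[\kappa,2-\kappa]$. A sequence $\{x_t\}_{t=0}^\infty$ is a \emph{trajectory} if $x_{t+1}=x_t$ whenever $x_t\in F$, and otherwise
\begin{equation}\label{e:it}
x_{t+1}=(1-\lambda_t)x_t+\lambda_tT_{i_t}(x_t)\quad\text{for some } i_t\in\phi(x_t).
\end{equation}
A \emph{cycle} is a periodic trajectory outside $F$.

For $v=\max_{1\le i\le m}r_i$ this is the method of \cite{ag,ms}, and for $v=\max_i|r_i|$ it is the greedy Kaczmarz method. If $v=\max_l\min_{i\in I_l}r_i$, then outside $F$ the number $v(x)$ is the largest distance from $x$ to the nonconvex sets $\bigcup_{i\in I_l}\{r_i\le0\}$. In this case every relaxed projection onto a remotest set is a step of the form \eqref{e:it}.

The next two results are proved in Section \ref{s:proof}.

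\begin{theorem}\label{t:var}
Let $d\ge2$, and fix the expression $v$ and the sequence $\{\lambda_t\}\subset[\kappa,2-\kappa]$. Then for almost all data there exist $\gamma\in(0,1)$ and a finite, possibly empty, set $Y$ of trajectories, along each of which $\inf_tv(y_t)>0$, with the following property. Every trajectory $\{x_t\}$ either converges to a point of $F$ or satisfies
$$\|x_t-y_t\|=O(\gamma^t)\quad\text{for some }\{y_t\}\in Y.$$
\end{theorem}

\begin{theorem}\label{t:const}
Let $d\ge2$, fix $v$, and let $\lambda_t=\lambda\in(0,2)$ for all $t$. Then for all data in an open set of full measure there are only finitely many cycles, and the conclusion of Theorem \ref{t:var} holds with $Y$ equal to the set of cycles. At each point of a cycle the set $\phi$ is a singleton, and each cycle attracts all trajectories which start sufficiently close to it.
\end{theorem}

For such data, therefore, the method solves the problem from every starting point if and only if it has no cycle. A cycle also carries information. If it has period $N$, then summing $\|y_{t+1}-x\|^2-\|y_t-x\|^2$ over a period gives
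$$\sum_{t=0}^{N-1}v(y_t)\,r_{i_t}(x)=\Big(1-\frac\lambda2\Big)\sum_{t=0}^{N-1}v(y_t)^2>0\quad\text{for all }x\in\R^d.$$
This is a Farkas certificate that the inequalities used on the cycle are inconsistent.

\begin{example}
Exceptional data exist. Let $\lambda=1$ and $v=\max_i|r_i|$, where the $H_i$ are the four lines bounding a square. From each vertex the method may move to either adjacent vertex. Hence there are uncountably many trajectories which approach no cycle.
\end{example}

\begin{example}
Theorem \ref{t:var} is false for $d=1$. Let $H_1,H_2$ be any two distinct points, let $v=\max\{|r_1|,|r_2|\}$, and let $\lambda_t$ alternate between $1$ and $1/2$. Every second iterate is the midpoint, and from there either point may be chosen.
\end{example}

\begin{example}
Cycles occur on open sets of consistent problems. Let $u_1,u_2,u_3$ be unit vectors in $\R^2$ with zero sum, and let $r_i(x)=1+\langle u_i,x\rangle$. For these and all nearby data the function $v_0=\max\{r_1,r_2,r_3\}$ is positive. By Step 2 of Section \ref{s:proof}, its trajectories from the origin stay in a fixed ball. They are also trajectories for $v=\min\{v_0,r_4\}$ if the half-plane $F=\{r_4\le0\}$ is far enough from that ball.
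\end{example}

\section{Auxiliary results}

Let $P\subset\R^k$ be a closed cube and let $\mu$ be Lebesgue measure normalized by $\mu(P)=1$. The \emph{cubes of generation $n$} are the $2^{kn}$ equal closed cubes into which $P$ is divided by repeated bisection.

In this section and the next, $I$ is any finite set. Suppose that for each $p\in P$ we are given a set $\Omega(p)$ of sequences $\{i_t\}_{t\ge0}$ in $I$. No measurability is assumed. For $t\ge n$, a word $w\in I^n$ is \emph{ambiguous at time $t$ on a cube $Q$} if two sequences in $\bigcup_{p\in Q}\Omega(p)$ both read $w$ at the times $t-n,\dots,t-1$ and differ at time $t$. We say that $\Omega(p)$ \emph{branches at $\tau$} if two of its elements agree before time $\tau$ and differ at time $\tau$.

\begin{lemma}\label{l:count}
Let $\beta>0$ and $n_*\ge1$. Assume that for all $t\ge n\ge n_*$ and all $w\in I^n$, the cubes of generation $n$ on which $w$ is ambiguous at time $t$ have total measure at most $2^{-\beta n}$. Then there are closed sets $E_\tau\subset P$, $\tau\ge0$, such that
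$$\mu(E_\tau)\le C2^{-c\tau}$$
and $\Omega(p)$ does not branch at $\tau$ if $p\notin E_\tau$. The constants $C,c>0$ depend only on $k$, $\Card(I)$, $\beta$ and $n_*$.
\end{lemma}

\begin{proof}
Fix an even integer $D\ge4k/\beta$ and an integer $L>32\beta^{-1}\log_2\Card(I)$. Set
$$n_0=\lfloor\tau/(2D^L)\rfloor,\qquad n_j=n_0D^j,\qquad \delta_j=2^{-\beta n_j/4},\qquad j=0,\dots,L.$$
We may assume that $\tau$ is so large that $n_0\ge\max\{n_*,16/\beta\}$ and $n\le2^{\beta n/4}$ for all $n\ge n_0$. For the remaining values of $\tau$ take $E_\tau=P$.

Divide the $2n_L$ consecutive times ending with $\tau$ into intervals of length $2n_j$. These are the \emph{blocks of level $j$}. Consider a point $p$ which lies on no face of a cube of generation $n_L$, and let $Q_j(p)$ be the cube of generation $n_j$ containing it. For a block $B$ of level $j$, let $W_B(p)$ be the set of restrictions to $B$ of the sequences in $\bigcup_{p'\in Q_j(p)}\Omega(p')$.

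Let $j\ge1$. Denote by $V_B(p)$ the set of all concatenations of words from $W_{B'}(p)$, where $B'$ runs through the $D$ blocks of level $j-1$ in $B$. Then $W_B(p)\subset V_B(p)$, and $V_B(p)$ depends only on $Q_{j-1}(p)$.

Call a word $w\in I^B$ \emph{critical for $p$} if, for some $t$ in the second half of $B$, the $n_j$ letters of $w$ preceding $t$ form a word which is ambiguous at time $t$ on $Q_j(p)$. A fixed word is critical on a set of measure at most $n_j2^{-\beta n_j}$. Let $\xi_B(p)$ be the proportion of critical words in $V_B(p)$, or zero if this set is empty. Integrating separately over each cube of generation $n_{j-1}$, we get
$$\int_P\xi_B\,d\mu\le2^{kn_{j-1}}\,n_j2^{-\beta n_j}\le\delta_j^2.$$
Hence $\mu\{\xi_B>\delta_j\}\le\delta_j$. Let $E_\tau$ consist of the excluded faces and, for all blocks $B$ of all levels $j\ge1$, of the cubes of generation $n_j$ on which $\xi_B>\delta_j$. This set is closed and
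$$\mu(E_\tau)\le LD^L2^{-\beta n_0/4},$$
which is a bound of the required form.

Suppose that $p\notin E_\tau$ and that $\Omega(p)$ branches at $\tau$. Let $N_j\ge1$ be the largest cardinality of $W_B(p)$ over the blocks of level $j$, and let $j\ge1$. If two distinct words of $W_B(p)$ have the same first half, then both are critical, as one sees by looking at their first difference. So the noncritical words of $W_B(p)$ are determined by their first halves, and
\begin{equation}\label{e:rec}
N_j\le N_{j-1}^{D/2}+\delta_jN_{j-1}^D.
\end{equation}
Since $\Omega(p)$ branches at $\tau$, the set $W_B(p)$ contains a critical word when $B$ is the last block of level $j$. Thus $\delta_jN_{j-1}^D\ge1$, and \eqref{e:rec} gives
$$N_j\le2\delta_j^{1/2}N_{j-1}^D.$$
For $h_j=(2n_j)^{-1}\log_2N_j$ this means that
$$h_j\le h_{j-1}+\frac1{2n_j}-\frac\beta{16}\le h_{j-1}-\frac\beta{32}.$$
As $h_0\le\log_2\Card(I)$, we obtain $h_L<0$. This contradicts $N_L\ge1$. \qed
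\end{proof}

The second lemma is a standard fact about analytic functions. We include a proof for completeness.

\begin{lemma}\label{l:sub}
Let $O\subset\mathbb C^k$ be a connected open neighborhood of $P$. Let $\mathcal H$ be a set of bounded holomorphic functions on $O$ which is compact in the supremum norm and does not contain the zero function. Then there are $C,\alpha>0$ such that
$$\mu\{p\in P:\ |h(p)|\le\epsilon\}\le C\epsilon^\alpha\quad\text{for all }h\in\mathcal H,\ \epsilon>0.$$
\end{lemma}

\begin{proof}
By compactness it suffices to prove the estimate for small $\epsilon$ in a neighborhood of a given pair $(h_0,p_0)\in\mathcal H\times P$. Choose a real unit vector $e$ such that $z\mapsto h_0(p_0+ze)$ is not identically zero near $0$. Choose a small circle $|z|=r$ on which this function has no zeros, and let $N$ be the number of its zeros inside.

For $(h,p)$ near $(h_0,p_0)$ we have $|h(p+ze)|\ge c>0$ on the circle, and by Rouch\'e's theorem there are exactly $N$ zeros $z_1,\dots,z_N$ inside. The minimum modulus principle gives
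$$|h(p+ze)|\ge c(2r)^{-N}\prod_{l=1}^N|z-z_l|,\qquad|z|\le r.$$
So the set of $z\in[-r,r]$ with $|h(p+ze)|\le\epsilon$ has length at most $4Nr(\epsilon/c)^{1/N}$ if $N\ge1$. It is empty if $N=0$ and $\epsilon<c$. Fubini's theorem completes the proof. \qed
\end{proof}

\section{Unions of affine maps depending on a parameter}\label{s:aff}

Let $G\subset\R^k$ be open and connected, and let $P\subset G$ be a closed cube. For $i\in I$ and $p\in G$, let $T_i^p:\R^d\to\R^d$ be an affine map and let $f_i^p$ be a polynomial on $\R^d$ of degree at most two. Their coefficients are assumed to be real analytic in $p$. Let $v:G\times\R^d\to\R$ be locally Lipschitz, and put
$$\phi^p(x)=\{i\in I:\ f_i^p(x)=v(p,x)\}.$$
Fix a compact set $\Lambda\subset\R$, a sequence $\{\lambda_t\}\subset\Lambda$ and a compact set $K\subset P\times\R^d$. A \emph{$K$-trajectory} with parameter $p$ and initial time $u\ge0$ is a sequence $\{(x_t,i_t)\}_{t\ge u}$ such that
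$$(p,x_t)\in K,\qquad i_t\in\phi^p(x_t),\qquad x_{t+1}=(1-\lambda_t)x_t+\lambda_tT^p_{i_t}(x_t).$$
Its \emph{itinerary} is $\{i_t\}$. For $\omega=(\lambda,i)\in\Lambda\times I$ we call $i$ the index of $\omega$ and write
$$(1-\lambda)x+\lambda T_i^p(x)=A_\omega(p)x+c_\omega(p).$$

Suppose that an integer $q\ge1$ and a family $\mathcal J$ of subsets of $I$ satisfy the following two assumptions.

\medskip
(A1) Along every $K$-trajectory, $\{i_t,\dots,i_{t+q-1}\}\in\mathcal J$ for all $t$.

\medskip
(A2) For every $p\in G$ all the matrices $A_\omega(p)$ have norm at most $1$. A product of $q$ of them has norm less than $1$ if the set of their indices belongs to $\mathcal J$.

\medskip
Let $\Sigma$ be the compact space of sequences $\sigma=(\sigma_1,\sigma_2,\dots)$ in $\Lambda\times I$ in which the indices of any $q$ consecutive terms form a set in $\mathcal J$. We regard $\sigma$ as an infinite past, with $\sigma_1$ the latest step. It leads to the point
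\begin{equation}\label{e:X}
X_\sigma(p)=\sum_{l=1}^\infty A_{\sigma_1}(p)\cdots A_{\sigma_{l-1}}(p)\,c_{\sigma_l}(p).
\end{equation}
By compactness, every closed cube in $G$ has a convex complex neighborhood on which all coefficients are holomorphic and bounded, and on which the products in (A2) have norm at most some $\theta\in(0,1)$. There the series \eqref{e:X} converges uniformly in $(\sigma,p)$. Hence $X_\sigma$ and
$$h_{\sigma,i,j}(p)=f_i^p(X_\sigma(p))-f_j^p(X_\sigma(p))$$
are real analytic on $G$. On a complex neighborhood $O$ of $P$ they are uniformly bounded and depend continuously on $\sigma$ in the supremum norm. By Cauchy's estimates the maps $X_\sigma$ are Lipschitz on $P$, uniformly in $\sigma$.

Our last assumption says that no tie persists for all parameters.

\medskip
(A3) If $\sigma\in\Sigma$, $(p_0,X_\sigma(p_0))\in K$, and $i\ne j$ both belong to $\phi^{p_0}(X_\sigma(p_0))$, then $h_{\sigma,i,j}$ is not identically zero on $G$.

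\begin{proposition}\label{p:aff}
Assume (A1)--(A3). Then there is $\gamma\in(0,1)$ for which the following assertions hold.

(a) For almost every $p\in P$ the $K$-trajectories with parameter $p$, with all initial times, fall into finitely many classes such that itineraries in the same class eventually coincide. Any two trajectories in one class satisfy $\|x_t-x'_t\|=O(\gamma^t)$.

(b) Let $\Lambda$ be a single point. Then for every $p$ in an open subset of $P$ of full measure there are finitely many periodic $K$-trajectories $\{y_t\}_{t\ge0}$ such that each $K$-trajectory satisfies $\|x_t-y_t\|=O(\gamma^t)$ for one of them. All the sets $\phi^p(y_t)$ are singletons.
\end{proposition}

\begin{proof}
Put $\gamma=\theta^{1/q}$, where $\theta$ corresponds to $P$. Let $\Omega_u(p)$ be the set of itineraries $\{i_{u+t}\}_{t\ge0}$ of the $K$-trajectories with parameter $p$ and initial time $u$. We first check that Lemma \ref{l:count} applies to $\Omega_u$, with constants independent of $u$.

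For $i\ne j$ and $\epsilon\ge0$, let $\Sigma_{ij}(\epsilon)$ be the set of those $\sigma\in\Sigma$ for which some $p\in P$ satisfies
\begin{equation}\label{e:near}
\rho\big((p,X_\sigma(p)),K\big)\le\epsilon,\qquad |f_l^p(X_\sigma(p))-v(p,X_\sigma(p))|\le\epsilon,\quad l=i,j.
\end{equation}
These sets are compact and decrease to $\Sigma_{ij}(0)$ as $\epsilon\downarrow0$. Since $G$ is connected, $h_{\sigma,i,j}$ vanishes identically on $P$ only if it does so on $G$. The set of $\sigma$ for which this happens is closed, and by (A3) it misses $\Sigma_{ij}(0)$. So it misses $\Sigma_{ij}(\epsilon_*)$ for some $\epsilon_*>0$, which we choose independent of $i,j$. Lemma \ref{l:sub} now gives
\begin{equation}\label{e:sub}
\mu\{|h_{\sigma,i,j}|\le\epsilon\}\le C\epsilon^\alpha\qquad(i\ne j,\ \sigma\in\Sigma_{ij}(\epsilon_*),\ \epsilon>0).
\end{equation}

Let $n\ge q$, and suppose that some $K$-trajectory reads a word $w$ at the times $t-n,\dots,t-1$. Define $\sigma_l=(\lambda_{t-l},i_{t-l})$ for $l\le n$, and $\sigma_l=\sigma_{l-q}$ for $l>n$. This sequence depends only on $t$ and $w$, and it belongs to $\Sigma$ by (A1). Let $\sigma'=(\sigma_{n+1},\sigma_{n+2},\dots)$. Every $K$-trajectory with parameter $p$ which reads $w$ at these times satisfies
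$$x_t-X_\sigma(p)=A_{\sigma_1}(p)\cdots A_{\sigma_n}(p)\big(x_{t-n}-X_{\sigma'}(p)\big).$$
Thus $\|x_t-X_\sigma(p)\|\le C_1\gamma^n$.

Suppose that two such trajectories have parameters in a cube $Q$ of generation $n$ and use indices $i\ne j$ at time $t$. All the functions involved are Lipschitz on the relevant compact sets. Hence \eqref{e:near} holds at every $p\in Q$ with $\epsilon=\epsilon_n:=C_2(\gamma^n+2^{-n})$. For large $n$ it follows that $\sigma\in\Sigma_{ij}(\epsilon_*)$ and $Q\subset\{|h_{\sigma,i,j}|\le2\epsilon_n\}$. By \eqref{e:sub}, these cubes have total measure at most $\Card(I)^2C(2\epsilon_n)^\alpha$. This is at most $2^{-\beta n}$ for $n\ge n_*$, where $\beta>0$ and $n_*$ do not depend on $u$, $t$ or $w$. Let $E_{u,\tau}$ be the sets provided by Lemma \ref{l:count}.

(a) The set $E'_{u,\tau}=\bigcup_{\tau'\ge\tau}E_{u,\tau'}$ has measure at most $C_32^{-c\tau}$. Outside it, an element of $\Omega_u(p)$ is determined by its first $\tau$ letters, so $\Card(\Omega_u(p))\le\Card(I)^\tau$.

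Suppose that for some $p$ there are infinitely many itineraries, no two of which eventually coincide. Then $\Card(\Omega_u(p))\to\infty$ as $u\to\infty$. So for each $\tau$ the point $p$ belongs to $E'_{u,\tau}$ for all large $u$. By Fatou's lemma, all such points lie in a set of measure at most $C_32^{-c\tau}$. Since $\tau$ is arbitrary, they form a null set. The rate of convergence within a class follows from (A1) and (A2).

(b) Now $\Omega_u(p)=\Omega_0(p)$ for all $u$, and the shift maps this set into itself. If $p\notin E_{0,\tau}$, then $\Omega_0(p)$ therefore branches at no time $\tau'\ge\tau$. It has at most $N=\Card(I)^\tau$ elements, and so each itinerary is eventually periodic with period at most $N$.

By (A1) and (A2), the corresponding trajectory satisfies $\|x_t-y_t\|=O(\gamma^t)$, where $\{y_t\}$ is periodic and each $y_t$ equals $X_\sigma(p)$ for some $\sigma\in\Sigma$ of period at most $N$. There are finitely many such $\sigma$. By continuity, $\{y_t\}$ is a $K$-trajectory.

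Let $Z_\tau$ be the set of $p\in P$ such that, for one of these finitely many $\sigma$, we have $(p,X_\sigma(p))\in K$ and $\phi^p(X_\sigma(p))$ contains two indices. This set is closed. By (A3) it lies in finitely many zero sets of nonzero analytic functions, so it is null. The union over $\tau$ of the sets $\operatorname{int}P\setminus(E_{0,\tau}\cup Z_\tau)$ has the required properties. \qed
\end{proof}

\section{Proof of Theorems \ref{t:var} and \ref{t:const}}\label{s:proof}

We return to the notation of Section \ref{s:main}. Call the data \emph{regular} if any $d$ or fewer of the vectors $a_i$ are linearly independent, and any $d+1$ of the vectors $(a_i,b_i)$ are linearly independent. Regular data form an open set of full measure, which is covered by the interiors of countably many closed cubes contained in it. It suffices to work in one such cube $P$.

Write $H_J=\bigcap_{i\in J}H_i$ for $J\subset\{1,\dots,m\}$. By compactness there are $C\ge1$ and $Z,\eta_0>0$ such that, for all data in $P$ and all $x\in\R^d$,
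\begin{align}
&\rho(x,H_J)\le C\max_{i\in J}|r_i(x)|,\quad\rho(0,H_J)\le Z&&\text{if }1\le\Card(J)\le d,\label{e:reg}\\
&\max_{i\in J}|r_i(x)|>\eta_0&&\text{if }\Card(J)=d+1.\label{e:eta}
\end{align}
If $z$ lies on the hyperplane used in the step \eqref{e:it}, then, since $\lambda_t(2-\lambda_t)\ge\kappa$,
\begin{equation}\label{e:fej}
\|x_{t+1}-z\|^2\le\|x_t-z\|^2-\kappa\,v(x_t)^2.
\end{equation}
The next estimate is of the kind used in the boundedness theorems of \cite{adw,me}.

\begin{lemma}\label{l:seg}
There is $\theta_0\in(0,1)$ with the following property for all data in $P$. Suppose that the steps $t_1\le t<t_2$ have the form \eqref{e:it} and use exactly the hyperplanes $H_i$, $i\in J$, where $1\le\Card(J)\le d$. Then $x_{t_1},\dots,x_{t_2}$ have the same projection $z$ onto $H_J$, and
$$\|x_{t_2}-z\|\le\theta_0\|x_{t_1}-z\|.$$
\end{lemma}

\begin{proof}
All the steps are orthogonal to $H_J$, which gives the first claim. Put $x=x_{t_1}$ and $\Delta=(\|x-z\|^2-\|x_{t_2}-z\|^2)^{1/2}$. By \eqref{e:fej}, $v(x_t)\le\Delta/\sqrt\kappa$ for $t_1\le t<t_2$.

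Number the hyperplanes $H_1,\dots,H_l$ in the order of their first use. Put $e_0=0$ and $e_j=\rho(x,H_1\cap\dots\cap H_j)$. If $H_j$ is first used at time $t$, then $\|x_t-x\|\le2e_{j-1}$ by \eqref{e:fej}. Hence $|r_j(x)|\le\Delta/\sqrt\kappa+2e_{j-1}$. The numbers $e_j$ are nondecreasing, so \eqref{e:reg} gives
$$e_j\le C(\Delta/\sqrt\kappa+2e_{j-1}).$$
Therefore $\|x-z\|=e_l\le C'\Delta$, where $C'>1$ depends only on $C$, $\kappa$ and $d$. Take $\theta_0=(1-C'^{-2})^{1/2}$. \qed
\end{proof}

Suppose that a trajectory never enters $F$ and uses at most $d$ hyperplanes infinitely often. Apply Lemma \ref{l:seg} to consecutive late segments, each of which uses all these hyperplanes. Together with \eqref{e:fej}, this shows that the trajectory converges and that $v(x_t)\to0$. So its limit lies in $F$.

\medskip
\emph{Step 1. A trajectory which is nearly feasible once converges to a solution.} This is a uniform version of the local argument of \cite{bn,tam}. Put $D=4C+1$ and $\eta=\eta_0D^{-d-1}$, and suppose that $0<v(x_t)\le\eta$ for some $t$.

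By \eqref{e:eta}, at most $d$ of the numbers $|r_i(x_t)|$, $1\le i\le m$, lie in $[0,\eta_0]$. So one of the $d+1$ intervals $(D^l\eta,D^{l+1}\eta]$, $0\le l\le d$, contains none of them. Denote it by $(\delta,D\delta]$, and let $J=\{1\le i\le m:\ |r_i(x_t)|\le\delta\}$. Then $1\le\Card(J)\le d$, and by \eqref{e:reg} there is $z\in H_J$ with $\|x_t-z\|\le C\delta$. For $x\in B(z,C\delta)$ and $i\in\{1,\dots,m\}\setminus J$ we have
$$v(x)\le(2C+1)\delta<|r_i(x)|.$$
Thus only the hyperplanes $H_i$, $i\in J$, can be used in this ball. By \eqref{e:fej} the trajectory never leaves it. Consequently the trajectory either enters $F$ or converges to a point of $F$.

Call a trajectory \emph{failing} if it does not converge to a point of $F$. We have shown that a failing trajectory satisfies $v(x_t)>\eta$ for all $t$ and uses more than $d$ hyperplanes infinitely often.

\medskip
\emph{Step 2. Failing trajectories end up in a fixed ball.} Cut a failing trajectory into consecutive segments, each using exactly $d$ hyperplanes. If one of them runs from $t_1$ to $t_2$, then Lemma \ref{l:seg}, \eqref{e:reg} and \eqref{e:fej} give
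$$\|x_{t_2}\|\le\theta_0\|x_{t_1}\|+2Z,\qquad\|x_t\|\le\|x_{t_1}\|+2Z\quad(t_1\le t\le t_2).$$
Put $R=2Z(1-\theta_0)^{-1}+2Z+1$. Then $\|x_t\|\le R$ for all large $t$, and for all $t$ if $x_0=0$.

We now apply Section \ref{s:aff} with $f_i^p=r_i$ and
$$K=\{(p,x)\in P\times B(0,R):\ v(p,x)\ge\eta\}.$$
We take $\Lambda=[\kappa,2-\kappa]$ for Theorem \ref{t:var} and $\Lambda=\{\lambda\}$ for Theorem \ref{t:const}. Every failing trajectory is a $K$-trajectory from some time on.

\medskip
\emph{Step 3. Assumptions (A1) and (A2).} Let $\mathcal J$ consist of the subsets of $I$ which involve at least $d+1$ of the hyperplanes. Choose an integer $q>(R+Z)^2/(\kappa\eta^2)$. Suppose that $q$ consecutive steps of a $K$-trajectory use at most $d$ hyperplanes. These have a common point in $B(0,Z)$, and \eqref{e:fej} gives $q\kappa\eta^2\le(R+Z)^2$, which is false. This proves (A1).

Let $G$ be the set of all data such that no $a_i$ is zero and any $d+1$ of the $a_i$ span $\R^d$. It is open and contains $P$. The condition $a_i=0$ has codimension $d\ge2$. The $(d+1)\times d$ matrices of rank $r<d$ form a manifold of codimension $(d+1-r)(d-r)\ge2$. So the complement of $G$ is a finite union of submanifolds of codimension at least two, and $G$ is connected.

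For $\omega=(\lambda,\pm i)$ we have
$$\|A_\omega y\|^2=\|y\|^2-\lambda(2-\lambda)\langle a_i,y\rangle^2/\|a_i\|^2.$$
If a product of such matrices preserves the norm of $y$, then every factor fixes $y$, and $y$ is orthogonal to all the vectors $a_i$ involved. For data in $G$ and a set of indices in $\mathcal J$ this forces $y=0$. This proves (A2).

\medskip
\emph{Step 4. Assumption (A3).} Let $\sigma,p_0,i,j$ be as in (A3), and put $x=X_\sigma(p_0)$. For the data $p_0$ we have $r_i(x)=r_j(x)=v(p_0,x)\ge\eta$. In particular $j\ne-i$, so $|i|\ne|j|$.

Let $p_1$ be obtained from $p_0$ by replacing $(a_{|i|},b_{|i|})$ with $(-a_{|i|},-b_{|i|})$. Then $p_1\in G$. No hyperplane has changed, so no projection has changed, and $X_\sigma(p_1)=x$. The function $r_j$ is also unchanged, while $r_i$ has changed sign. Hence
$$h_{\sigma,i,j}(p_1)=-2v(p_0,x)\ne0.$$
This proves (A3).

\medskip
\emph{Step 5. Conclusion.} For almost all data in $P$, Proposition \ref{p:aff}(a) divides the failing trajectories into finitely many classes. Let $Y$ contain one trajectory from each class. This proves Theorem \ref{t:var}.

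For constant $\lambda$, Proposition \ref{p:aff}(b) gives finitely many cycles, on which $\phi$ is single-valued, such that every failing trajectory approaches one of them at a linear rate. Any cycle is a failing trajectory, so it is one of these. Finally, let $\{y_t\}$ be a cycle. There is $\delta>0$ such that $v>0$ and $\phi=\phi(y_t)$ on $B(y_t,\delta)$ for all $t$. The pieces are nonexpansive, so a trajectory starting in $B(y_0,\delta)$ has the same itinerary as the cycle. By (A2) it converges to the cycle. Theorem \ref{t:const} is proved. \qed

\section{Douglas--Rachford iterations}

Let $1\le s<m<d$, let $M$ be an $m\times d$ matrix of rank $m$, and let $b\in\R^m$. Let $\mathcal A$ be the set of vectors in $\R^d$ with at most $s$ nonzero coordinates, and let $\mathcal B=\{x:\ Mx=b\}$. Denote the metric projections onto these sets by $P_{\mathcal A}$ and $P_{\mathcal B}$. The Douglas--Rachford iteration is
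\begin{equation}\label{e:dr}
x_{t+1}=x_t+P_{\mathcal B}(2z_t-x_t)-z_t,\qquad z_t\in P_{\mathcal A}(x_t).
\end{equation}
The iteration with the two sets interchanged, which is used in \cite{hln}, is conjugate to \eqref{e:dr} by the reflection in $\mathcal B$. A \emph{cycle} now means any periodic trajectory of \eqref{e:dr}.

We prove the next theorem in Section \ref{s:dr}.

\begin{theorem}\label{t:dr}
Let $1\le s<m<d$. For all $(M,b)$ in an open set of full measure, the iteration \eqref{e:dr} has finitely many cycles, and there is $\gamma\in(0,1)$ such that every trajectory satisfies $\|x_t-y_t\|=O(\gamma^t)$ for some cycle $\{y_t\}$. The projection $P_{\mathcal A}$ is single-valued on each cycle, and each cycle attracts all trajectories which start sufficiently close to it. The mean of $P_{\mathcal A}(y_t)$ over a period solves $Mx=b$.
\end{theorem}

For example, the theorem applies with probability one if $M$ is Gaussian and $b=M\bar x+e$, where $\bar x$ is a fixed sparse vector and the noise $e$ is independent of $M$ and has a density. For the data in the theorem $\mathcal A\cap\mathcal B$ is empty, and none of the affine pieces of \eqref{e:dr} has a fixed point. Exact measurements of sparse vectors form a null set of data, and we make no claim about them.

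\section{Proof of Theorem \ref{t:dr}}\label{s:dr}

The pairs $p=(M,b)$ for which all $m\times m$ minors of the augmented matrix $[M\ b]$ are nonzero form an open set of full measure. As before, we work in a closed cube $P$ contained in this set. Consider the larger set of pairs for which all $m\times m$ minors of $M$ are nonzero, and let $G$ be its connected component containing $P$. We remain in $G$ if we change $b$ arbitrarily or multiply columns of $M$ by positive numbers.

Let $I$ be the family of $s$-element subsets of $\{1,\dots,d\}$, and let $E_S$ be the projection onto the coordinates in a set $S$. Put $f_S(x)=\|E_Sx\|^2$ and $v=\max_{S\in I}f_S$. Then $P_{\mathcal A}(x)=\{E_Sx:\ S\in\phi(x)\}$. Let $\Pi$ be the orthogonal projection onto the row space of $M$, and let $g=M^{\top}(MM^{\top})^{-1}b$. The iteration \eqref{e:dr} has the form considered in Section \ref{s:aff}, with $\Lambda=\{1\}$ and
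\begin{equation}\label{e:TS}
T_S(x)=A_Sx+g,\qquad A_S=\Pi(\mathrm{Id}-E_S)+(\mathrm{Id}-\Pi)E_S.
\end{equation}
By Pythagoras' theorem,
\begin{equation}\label{e:AS}
\|A_Sx\|^2=\|x\|^2-\|\Pi E_Sx\|^2-\|(\mathrm{Id}-\Pi)(x-E_Sx)\|^2.
\end{equation}

\emph{Step 1. Boundedness.} Any $s$ columns of $M$ are independent. So there is $c>0$ such that $\|\Pi E_Sx\|\ge c\|E_Sx\|$ for all data in $P$ and all $S\in I$. If $S\in\phi(x)$, then $\|E_Sx\|^2\ge(s/d)\|x\|^2$. By \eqref{e:AS}, there is $\theta_1<1$ such that $\|x_{t+1}\|\le\theta_1\|x_t\|+\|g\|$ along every trajectory. Hence there is $R$ such that all trajectories with data in $P$ eventually stay in $B(0,R)$. Put $K=P\times B(0,R)$.

\medskip
\emph{Step 2. Assumptions (A1) and (A2).} Let $\mathcal J$ consist of the subfamilies of $I$ whose union has at least $m$ elements. By \eqref{e:TS},
\begin{equation}\label{e:sum}
Mx_{t+q}-Mx_t=qb-M(z_t+\dots+z_{t+q-1})\quad\text{for all }q\ge1.
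\end{equation}
On $P$, the distance from $b$ to the span of any $m-1$ columns of $M$ is at least some $\eta>0$. If the sets used in $q$ consecutive steps of a $K$-trajectory cover fewer than $m$ indices, then \eqref{e:sum} gives $q\eta\le2R\|M\|$. So (A1) holds for large $q$.

Let $(M,b)\in G$ and $\|A_Sx\|=\|x\|$. By \eqref{e:AS} and the independence of the columns, $E_Sx=0$ and $x$ lies in the row space. In particular $A_Sx=x$. Thus, if a product with indices forming a set in $\mathcal J$ preserves the norm of $x$, then $x=M^\top y$ has $m$ zero coordinates. This forces $y=0$ and proves (A2).

\medskip
\emph{Step 3. A degenerate limit.} Fix $\sigma=(S_1,S_2,\dots)\in\Sigma$, and write $X^l$ for the point \eqref{e:X} associated with $(S_{l+1},S_{l+2},\dots)$. Thus $X^0=X_\sigma$ and $X^{l-1}=T_{S_l}(X^l)$. To prove (A3), we show that the squares of the $d$ coordinates of $X^0$ are linearly independent functions on $G$.

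At least $m$ indices belong to infinitely many of the sets $S_l$, and at most $s$ indices belong to all but finitely many. So there is a set $U$ of $m$ indices such that each $i\in U$ belongs to infinitely many $S_l$ and each $j\notin U$ is absent from infinitely many $S_l$. We may assume that $U=\{1,\dots,m\}$.

Take a matrix $M$ occurring in $P$. For each $j\notin U$, multiply its $j$th column by $\epsilon e_j$, where the numbers $e_j>0$ are fixed and $\epsilon\downarrow0$. Multiplying the matrix and the right-hand side on the left by an invertible matrix does not affect the maps $T_S$. So these maps, which correspond to data in $G$, can be computed from
$$M_\epsilon=\big[\,\mathrm{Id}\ \ (\epsilon e_jN_{ij})_{i\in U,\,j\notin U}\,\big]$$
and a fixed, arbitrary right-hand side $b$. All $N_{ij}$ are nonzero, since up to sign they are ratios of minors of $M$.

The matrices $A_S$ and the vector $g$ are rational in $\epsilon$ and regular at $\epsilon=0$, where $\Pi=E_U$ and $g=(b,0)$. We claim that each $X^l$ has a limit as $\epsilon\downarrow0$.

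Let $A$ be one of the finitely many products in (A2). Then
$$1-\|A\|^2\ge\det(\mathrm{Id}-A^\top A).$$
The right-hand side is a rational function of $\epsilon$ which is positive for $\epsilon>0$. So there is an integer $\nu$ such that $1-\|A\|\ge\epsilon^\nu$ for all these products and all small $\epsilon>0$. By \eqref{e:X}, $\|X^l\|=O(\epsilon^{-\nu})$ for every $l$.

At $\epsilon=0$, the matrix $A_S$ is the coordinate projection which annihilates the coordinates in $U\cap S$ and those outside $U\cup S$. By the choice of $U$, for every $l$ some product $A_{S_{l+1}}\cdots A_{S_{l'}}$ vanishes at $\epsilon=0$, and hence is $O(\epsilon)$. Joining $\nu+1$ consecutive products of this kind, we find $l'$ for which the product is $O(\epsilon^{\nu+1})$. Then
$$X^l=(T_{S_{l+1}}\circ\dots\circ T_{S_{l'}})(0)+A_{S_{l+1}}\cdots A_{S_{l'}}X^{l'}.$$
The first term is regular at $\epsilon=0$ and the second is $O(\epsilon)$. This proves the claim.

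At $\epsilon=0$ and for $i\in U$, the $i$th coordinate of $T_S(x)$ is $b_i$ if $i\in S$, and $x_i+b_i$ otherwise. Consequently
\begin{equation}\label{e:lim1}
\lim_{\epsilon\downarrow0}X_i^l=n_i^l\,b_i,\qquad n_i^l=\min\{n\ge1:\ i\in S_{l+n}\},\qquad i\in U.
\end{equation}

\emph{Step 4. Assumption (A3).} Fix $j\notin U$, and let $l_0\ge1$ be the least integer with $j\notin S_{l_0}$. By \eqref{e:TS}, every vector $T_S(x)-E_Sx$ lies in the row space. Hence so does
$$w=\sum_{l=1}^{l_0}(X^{l-1}-E_{S_l}X^l)=X^0+\sum_{l=1}^{l_0-1}(\mathrm{Id}-E_{S_l})X^l-E_{S_{l_0}}X^{l_0}.$$
The choice of $l_0$ gives $w_j=X_j^0$. From the form of $M_\epsilon$ we obtain
$$X_j^0=\epsilon e_j\sum_{i\in U}N_{ij}w_i.$$
By \eqref{e:lim1}, $w_i\to k_{ij}b_i$ for $i\in U$, where the integers $k_{ij}$ depend only on $\sigma$. If $i\in U\setminus S_{l_0}$, then the last term of $w$ does not contribute, and $k_{ij}\ge1$. Such an $i$ exists because $m>s$. Therefore
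\begin{equation}\label{e:lim2}
\lim_{\epsilon\downarrow0}X_j^0/\epsilon=e_jL_j(b),\qquad L_j(b)=\sum_{i\in U}N_{ij}k_{ij}b_i,
\end{equation}
and the linear form $L_j$ is not zero.

Now suppose that $\sum_{i=1}^dc_i(X_i^0)^2$ vanishes identically on $G$ for some constants $c_i$. By \eqref{e:lim1}, $\sum_{i\in U}c_i(n_i^0b_i)^2=0$ for all $b$. So $c_i=0$ for $i\in U$. Dividing the identity by $\epsilon^2$ and using \eqref{e:lim2}, we get
$$\sum_{j\notin U}c_je_j^2L_j(b)^2=0$$
for all $b$ and all positive $e_j$. So the remaining coefficients vanish as well. In particular, $f_S(X^0)-f_{S'}(X^0)$ is not identically zero on $G$ when $S\ne S'$. This proves (A3).

\medskip
\emph{Step 5. Conclusion.} By Step 1, every trajectory is a $K$-trajectory from some time on. Proposition \ref{p:aff}(b) gives finitely many cycles, on which $\phi$ is single-valued, such that every trajectory approaches one of them at a linear rate. As in Step 5 of Section \ref{s:proof}, there are no other cycles, and each of these attracts a neighborhood. The last assertion follows from \eqref{e:sum} with $q$ replaced by the period. Theorem \ref{t:dr} is proved. \qed

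\end{document}
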